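# Random covered arc reversals learn almost every Bayesian Network from large faithful samples in polynomially many steps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian Networks; inclusion order; structural learning; Markov Chain Monte Carlo.

## Abstract

A learning algorithm that walks on acyclic digraphs sees only part of the inclusion boundary of its current model. Castelo and Kočka conjectured that random reversals of covered arcs make up for the rest. We study this conjecture in their setting: the data are faithful to a network on $n$ variables, and the sample size tends to infinity.

We prove it for almost every network, drawn either uniformly or with independent arcs of any probability $p\le 1/2$. From any start, their randomized hill-climber reaches the true equivalence class in an expected number of iterations polynomial in $n$. The structure MCMC sampler that adds arcs, removes arcs and reverses covered arcs has polynomial mixing time. For every network of bounded degree, we determine this mixing time up to a polynomial factor by an efficiently computable parameter. We also show that a small true equivalence class does not by itself make the search fast.

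## 1 Introduction

Bayesian Networks are partially ordered by the sets of conditional independencies that they encode. The immediate neighbors of a model in this order form its *inclusion boundary*. On a large sample that is faithful to some acyclic digraph (DAG), a hill-climber that scans the whole boundary finds the true equivalence class (Chickering, 2002; Castelo and Kočka, 2002). The boundary, however, may be exponentially large.

Castelo and Kočka (2002) therefore proposed to keep a single DAG, reverse a few covered arcs at random, and scan only the single-arc changes of the result. The random step is called RCAR, and the hill-climber is called HCMC. They conjectured that it suffices because equivalence classes are small on average (Gillispie and Perlman, 2001). Solus et al. (2021) choose a search depth on the same grounds. Structure MCMC (Madigan and York, 1995; Giudici and Castelo, 2003) also relies on covered reversals to cross an equivalence class.

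The difficulty is that the search visits classes that are far from average. Even when the true network is a binary tree, its minimal independence maps can contain cliques of linear size. Moreover, random covered reversals can take exponential time to mix within a class (Bernstein and Tetali, 2017).

The known polynomial guarantees concern algorithms that move between whole classes. Chickering and Meek (2015) restrict greedy equivalence search so that it uses polynomially many scores when a complexity measure of the true network is bounded. Zhou and Chang (2023) prove rapid mixing of a sampler on classes. They assume Gaussian data, a strong signal condition, and small degrees in the minimal independence maps of all orderings, and they leave structure MCMC open. HCMC has remained a heuristic (Hauser and Bühlmann, 2012).

This paper makes three contributions, all for faithful data in the large-sample limit.

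1. We bound the number of iterations of HCMC, and the mixing time of structure MCMC with covered reversals, by $O(n^{10}\kappa\log n)$. Here $\kappa$ is an explicit parameter of the true DAG alone. The start is arbitrary and the search space is unrestricted.
2. We show that $\kappa\le n^{4+o(1)}$ for almost every DAG, whether uniform or with independent arcs of probability $p\le1/2$.
3. For true networks of bounded degree, we show that the mixing time lies between $\Omega(\beta/n)$ and $O(n^{11}\beta\log n)$, for a parameter $\beta$ computable in polynomial time.

For Gaussian data we also treat the sampler that may reverse any arc. That bound depends in addition on the condition number and the smallest nonzero partial correlation. We count iterations and have not optimized the exponents. Unlike Zhou and Chang, we give no bound on the sample size.

Section 3 studies movement along the inclusion order, and Section 4 movement within a class. Sections 5 and 6 apply the results to the two algorithms. Section 7 treats random networks.

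## 2 Preliminaries

### 2.1 Graphical Terminology

We follow Lauritzen (1996). The vertex set $V$ has $n\ge2$ elements. In a DAG $G$, the parent set of $v$ is $pa_G(v)$ and its *family* is $fa_G(v)=pa_G(v)\cup\{v\}$. The subgraph induced by $T$ is $G[T]$. A set is *ancestral* if it contains the parents of its members.

A DAG is *perfect* if every parent set is complete, that is, if it has no immorality. A connected perfect DAG has exactly one source, which is an ancestor of all other vertices. An undirected graph has a perfect orientation if and only if it is chordal, and any prescribed vertex can then be a source.

The true DAG is $G^*$. The word *true* and the symbols $pa(v)$, $fa(v)$ refer to it.

### 2.2 d-separation and I-maps

We write $a\perp b\mid S$ for d-separation in $G^*$. It is the same as separation in the moral graph of the smallest ancestral set containing $a$, $b$ and $S$. It satisfies the graphoid axioms and composition (Pearl, 1988).

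A DAG $G$ is an *I-map* if all its d-separations hold in $G^*$. Take a topological order of $G$, and let $pr(b)$ be the set of predecessors of $b$. Then $G$ is an I-map if and only if $b\perp pr(b)\setminus pa_G(b)\mid pa_G(b)$ for all $b$.

An acyclic addition of $a\to b$ is *improving* if $a\not\perp b\mid pa_G(b)$. An arc $a\to b$ is *removable* if $a\perp b\mid pa_G(b)\setminus\{a\}$, and its removal is then called improving too. The axioms give three facts.

- A DAG is an I-map if and only if it has no improving addition.
- An improving removal takes an I-map to an I-map. Arcs between truly adjacent vertices are never removable.
- Call an I-map *minimal* if it has no removable arc. In a minimal I-map, for $a\in pr(b)$,
$$a\in pa_G(b)\iff a\not\perp b\mid pr(b)\setminus\{a\}.\tag{1}$$

### 2.3 Markov Equivalence

The equivalence class of $G$ is $[G]$. It has at most $n!$ members. An arc $a\to b$ is *covered* if $pa_G(b)=fa_G(a)$. We use the following results.

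**(E1)** Two DAGs are equivalent if and only if they have the same skeleton and immoralities (Verma and Pearl, 1990).

**(E2)** Reversing an arc preserves equivalence exactly when the arc is covered. Two equivalent DAGs are joined by covered reversals that reverse each edge on which they differ once, and no other edge (Chickering, 1995).

**(E3)** The edges whose direction varies within a class partition $V$ into connected *chain components*. All vertices of a component $\tau$ have the same set $\Pi$ of parents outside $\tau$, in every member. The members are obtained by choosing a perfect orientation of each component independently (Andersson et al., 1997).

By (E1), the subgraph on an ancestral set may be replaced by any equivalent one. Hence an ancestral set that induces a connected perfect DAG lies in one chain component, with $\Pi=\emptyset$.

### 2.4 Neighborhoods and Scores

We keep the names of Castelo and Kočka. The NR neighborhood of a DAG consists of the DAGs with one arc added or removed. The CR neighborhood also allows one covered reversal, and the AR neighborhood any one acyclic reversal. Each has fewer than $n^2$ members.

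**Definition 2.1.** *Consistent score.* Let $\lambda>0$. A score $sc$ is *$\lambda$-consistent* if it is constant on equivalence classes and every improving addition or removal raises it by at least $\lambda$.

Every other addition or removal then lowers the score by at least $\lambda$.

Consider $N$ independent records from a positive categorical or nonsingular Gaussian distribution faithful to $G^*$, scored by BIC, BDeu or BGe as appropriate. Improving additions gain an amount of order $N$, and improving removals an amount of order $\log N$. This is the expansion behind local consistency (Chickering, 2002). Thus, for every fixed $\lambda$, the score is $\lambda$-consistent with probability tending to one as $N\to\infty$.

## 3 Moving along the Inclusion Order

### 3.1 Reaching an I-map

A random search interleaves additions with removals and reversals, so its number of arcs does not measure progress. However, the set of improving moves depends only on $G^*$. We may therefore measure progress with Gaussian distributions of our own choice, even when the data are categorical.

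Let $\Sigma$ be the covariance matrix of a Gaussian distribution that is Markov over $G^*$. Write $\sigma^2(\cdot\mid\cdot)$ for its conditional variances and $\rho$ for its partial correlations. Put
$$\Phi_\Sigma(G)=\sum_{b}\log\sigma^2(b\mid pa_G(b))-\log\det\Sigma .$$
The last assertion of the next lemma is an eigenvalue bound of the kind used in forward regression (Das and Kempe, 2011).

**Lemma 3.1.** *Let $\Sigma$ have condition number at most $\xi$. Then $0\le\Phi_\Sigma\le n\log\xi$. Covered reversals and improving removals leave $\Phi_\Sigma$ unchanged. Adding $a\to b$ to $G$ lowers it by at least $\rho^2_{ab\cdot pa_G(b)}$. The decreases due to the improving additions to $G$ sum to at least $\Phi_\Sigma(G)/\xi^2$.*

*Proof.* In a topological order of $G$,
$$\Phi_\Sigma(G)=\sum_b\log\frac{\sigma^2(b\mid pa_G(b))}{\sigma^2(b\mid pr(b))}.$$
The eigenvalues of $\Sigma$, and hence of all its conditional covariance matrices, lie in an interval $[m,\xi m]$. This gives the range of $\Phi_\Sigma$. The product $\sigma^2(a\mid S)\,\sigma^2(b\mid S\cup\{a\})$ is symmetric in $a,b$, which gives invariance under covered reversals. An addition changes $\Phi_\Sigma$ by $\log(1-\rho^2_{ab\cdot pa_G(b)})$, which vanishes under d-separation.

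Fix $b$, and let $c$ be the vector of covariances, given $pa_G(b)$, between $b$ and its other predecessors. The term of $b$ above is at most
$$\frac{\sigma^2(b\mid pa_G(b))-\sigma^2(b\mid pr(b))}{m}\le\frac{\|c\|^2}{m^2}\le\xi^2\sum_{a\in pr(b)\setminus pa_G(b)}\rho^2_{ab\cdot pa_G(b)} .$$
Each nonzero summand belongs to an improving addition. □

**Theorem 3.1.** *Consider a random process on DAGs whose only moves are covered reversals, improving additions and improving removals. Suppose that at every step, given the past, each available improving addition is made with probability at least $q$. For every $G^*$ and every start, the process is at an I-map after $O(q^{-1}n\log n)$ steps with probability at least $0.99$.*

*Proof.* Fix a triple with $a\not\perp b\mid S$. For a matrix $\Lambda$ supported on the true arcs, let $\Sigma^{-1}=(I-\Lambda)(I-\Lambda)^{\top}$. This distribution is Markov over $G^*$, and $\det\Sigma=1$.

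Let $f(\Lambda)$ be the minor of $\Sigma$ with rows $S\cup\{a\}$ and columns $S\cup\{b\}$. Up to sign it equals the complementary minor of $\Sigma^{-1}$. By the Cauchy–Binet formula, it is an integer polynomial of total degree at most $2n$ and of degree at most 2 in each entry. It is not identically zero, because d-separation is complete for Gaussian distributions (Geiger and Pearl, 1990).

Hence $f(\Lambda)\ne0$ for some $\Lambda$ with entries in $\{0,\pm1/(2n)\}$, and there $|f|\ge(2n)^{-2n}$. Since $\|\Lambda\|\le1/2$, the eigenvalues of $\Sigma$ lie in $[4/9,4]$. It follows that $\rho^2_{ab\cdot S}\ge 4^{-2n}f^2\ge(4n)^{-4n}$.

Let $\Phi$ be the sum of these functions $\Phi_\Sigma$, one for each d-connected triple. By Lemma 3.1, $\Phi\le3n^32^n$, and each step multiplies its expectation by at most $1-q/81$. A DAG that is not an I-map has an improving addition, so it has $\Phi\ge(4n)^{-4n}$. Markov's inequality finishes the proof. □

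### 3.2 Leaving an I-map

Chickering (2002) proved that covered reversals and removals lead from any I-map to $G^*$. His proof, like that of Chickering and Meek (2015), discards common sinks and works with a remaining sink. We use this idea too, but we need a sequence in which only one vertex moves and it never has a choice of arc. Chang and Taskin (2026) also relate moves of single vertices to Chickering's sequences.

**Definition 3.1.** *Run.* A *run* of a DAG $K$ is a sequence $c_0,\dots,c_t$, with $t\ge0$, in which $c_{i+1}$ is the only vertex whose parent set is $fa_K(c_i)$. To *push* the run is to reverse $c_0\to c_1,\dots,c_0\to c_t$ in this order. The run is *good* if, after the push, some arc into one of its vertices is removable.

After $i$ reversals the family of $c_0$ is $fa_K(c_i)$. Thus every reversal of a push is covered.

**Lemma 3.2.** *Let $W\neq\emptyset$ be ancestral in $G^*$, and let $K$ be an I-map of $G^*[W]$. Then $K$ has a good run, or $K$ is equivalent to a DAG in which some sink $y$ of $G^*[W]$ is a sink with parent set $pa(y)$.*

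*Proof.* If $K$ is not minimal, the head of a removable arc is a good run. Otherwise take a topological order of $K$, and let $y$ be the last sink of $G^*[W]$ in this order. We move $y$ towards the end for as long as the current DAG is minimal.

Let $M$ be the moral graph of $G^*[W]$. Every vertex of $W$ is a sink of $G^*[W]$ or an ancestor of one. So, for $b$ equal to $y$ or later, (1) takes the following form:

> A predecessor $a$ is a parent of $b$ if and only if $M$ has a path from $a$ to $b$ whose interior vertices all come after $b$.

The neighbors of $y$ in $M$ form the complete set $pa(y)$. Hence $y$ can be skipped in any walk that passes through it.

Let $c$ be the vertex after $y$, and let $L$ be the set of vertices after $c$. If $y$ and $c$ are not adjacent, exchange them in the order. If $y\to c$, there is a path $R$ from $y$ to $c$ through $L$, with three consequences.

- A parent $a\ne y$ of $c$ has a path to $c$ through $L$. Appending $R$ shows that $a$ is a parent of $y$.
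- A parent $a$ of $y$ has a path to $y$ through $L\cup\{c\}$. Stop at $c$ if the path meets it, and otherwise append $R$ and skip $y$. This shows that $a$ is a parent of $c$.
- No $e\ne c$ has the current family of $y$ as its parent set. Otherwise we could place $e$ directly after $c$. Joining $R$ to a path from $y$ to $e$ through $L\setminus\{e\}$, and skipping $y$, would then make $c$ a parent of $e$.

Thus $y\to c$ is the only covered arc out of $y$. Reverse it, and exchange $y$ and $c$ in the order.

Vertices that $y$ has not passed by a reversal keep their parent sets. Therefore $y$ and the vertices passed by reversals form a run of $K$. If minimality is lost, the removable arc points into one of the two vertices just changed, and the run is good. Otherwise $y$ reaches the last position, where its parents are its neighbors in $M$. □

## 4 Repeated Covered Arc Reversals

Let $\mathcal H$ be an equivalence class of I-maps, and let $\mathcal B$ be the set of its non-minimal members. For $g:\mathcal H\to\mathbb R$ put
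$$\mathcal E(g)=\sum_{\{H,H'\}}(g(H)-g(H'))^2+\sum_{H\in\mathcal B}g(H)^2,$$
where the first sum is over pairs that differ by one covered reversal. For $\mathcal H=[G^*]$ the set $\mathcal B$ is empty.

**Definition 4.1.** *Escape constant.* The *escape constant* $\gamma$ of $[G^*]$ is the least number, at least 1, such that for all $\mathcal H$ and $g$,
$$\sum_{\mathcal H}g^2\le\gamma\,\mathcal E(g)\quad\text{if }\mathcal H\ne[G^*],\tag{2}$$
$$\min_\mu\sum_{\mathcal H}(g-\mu)^2\le\gamma\,\mathcal E(g)\quad\text{if }\mathcal H=[G^*].\tag{3}$$

Inequality (2) does not require the walk to mix on $\mathcal H$. It only requires the walk to find $\mathcal B$.

**Lemma 4.1.** *Let a Markov chain have symmetric transition probabilities within a class $\mathcal H\ne[G^*]$ of I-maps, and holding probabilities at least $1/2$. Suppose that it makes each covered reversal with probability at least $q$, and leaves $\mathcal H$ from each member of $\mathcal B$ with probability at least $q$. From any start, it leaves $\mathcal H$ in expected time $O(q^{-1}\gamma n\log n)$.*

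*Proof.* The restriction $Q$ of the transition matrix to $\mathcal H$ is positive semidefinite, and $\langle g,(I-Q)g\rangle\ge q\,\mathcal E(g)$. So $\|Q\|\le1-q/\gamma$. The probability of staying for $t$ steps is at most $\sqrt{n!}\,e^{-qt/\gamma}$. □

We shall bound $\gamma$ by two parameters of the true DAG.

**Definition 4.2.** *Tails and chains.* A vertex $x$ *hangs from* $x'$ if $x'\in pa(x)\subseteq fa(x')$. The *tail* $Z(v)$ is the smallest set that contains $v$ and every vertex hanging from one of its members. A *chain* is a sequence $v_1,\dots,v_m$, with $m\ge0$, such that $pa(v_1)\subsetneq\dots\subsetneq pa(v_m)$. Put
$$\omega(v)=|fa(v)|\prod_{\substack{x\in Z(v)\setminus\{v\}\\ |pa(x)|\ge2}}2|pa(x)|,\qquad \kappa=\sum_{\text{chains}}\ \prod_{i=1}^m\omega(v_i).$$

**Definition 4.3.** *Bias.* Let $T_v$ be the true skeleton on $pa(v)\cup Z(v)$, with $pa(v)$ made complete. Let $1/\beta(v)$ be the fraction of perfect orientations of $T_v$ that have source $v$. The *bias* of $G^*$ is $\beta=\max_v\beta(v)$.

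By induction along the tail, each vertex of $Z(v)$ has a true parent set that is complete in $T_v$. So $T_v$ is connected and chordal.

### 4.1 The Structure of a Class of I-maps

A *base* of $\mathcal H$ is an ancestral set $W$ of $G^*$ with the following property: in some $H_0\in\mathcal H$, the set $W$ is ancestral and every vertex outside $W$ has its true parents. The set $V$ is always a base. The empty set is a base only for $[G^*]$.

Fix a base $W$ and a topological order of $G^*$ that lists $W$ first. Let $\tau$ be a chain component of $\mathcal H$, with outside parents $\Pi$. If $\tau$ meets $W$, then $\Pi\subseteq W$. A *piece* is a connected component of $\tau\setminus W$. Adjacency refers to the skeleton of $\mathcal H$, in which all edges meeting $V\setminus W$ are true.

**Lemma 4.2.** *In a perfect DAG $J$, let $Z$ be a connected set whose set $P$ of outside neighbors is complete. Let $A$ consist of the vertices of $P$ that have a parent in $Z$. Then all parents of vertices of $A$ lie in $P\cup Z$, and $A$ is a final segment of the linear order that $J$ induces on $P$. If $Z$ contains a source of $J$, then $A=P$.*

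*Proof.* The first claim holds because parent sets are complete. A vertex $p\in P\setminus A$ is the source of $J[Z\cup\{p\}]$, so it is an ancestor of every vertex of $Z\cup A$. This gives the other two claims. □

**Lemma 4.3.**

1. *Let $Z$ be a piece with first vertex $v$. Every other vertex of $Z$ hangs from a vertex of $Z$, so $Z\subseteq Z(v)$. The neighbors of $Z$ in $\tau\setminus Z$ form the complete set $P=pa(v)\setminus\Pi\subseteq W$.*
2. *If $\Pi=\emptyset$ and $u\in\tau\setminus W$, then $Z(u)\subseteq\tau$. Its outside neighbors in $\tau$ form the set $pa(u)$, and the skeleton on $pa(u)\cup Z(u)$ is $T_u$.*

*Proof.* Statement 1. The DAG $H_0[Z]$ is connected and perfect, so each $x\in Z\setminus\{v\}$ has a true parent in $Z$. Let $x'$ be the last one. The other parents of $x$ in $H_0[\tau]$ are earlier neighbors of $x'$, hence true parents of $x'$. So are the vertices of $\Pi$. Thus $x$ hangs from $x'$, and by induction $pa(x)\subseteq pa(v)\cup Z$. Finally, the outside neighbors of $Z$ in $\tau$ lie in $W$, so they are true parents of vertices of $Z$.

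Statement 2. The set $\tau\cup Z(u)$ is ancestral, connected and perfect in $H_0$, so it equals $\tau$. A true child $x\in\tau$ of $z\in Z(u)$ hangs, by Statement 1, from $z$ or from an earlier true child of $z$ in $\tau$. By induction $x\in Z(u)$. The only outside neighbors are therefore the vertices of $pa(u)$, and these form a complete set. □

**Lemma 4.4.** *Fix the orientation of $\tau\cap W$, and take pieces with first vertices $v_1,\dots,v_m$. The perfect orientations of $\tau$ direct the edges that meet these pieces in at most $n\prod_i\omega(v_i)$ ways.*

*Proof.* Let $J$ be a perfect orientation. For $x\in\tau\setminus W$, let $J_x$ be its restriction to the vertices up to $x$. This set is ancestral in $H_0[\tau]$, so $J_x$ is connected. The neighbors of $x$ in $J_x$ form the complete set $pa(x)\setminus\Pi$. It suffices to specify the position of $x$ in the order of that set, for each $x$ in the given pieces.

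Call $x$ a *record* if it takes the first position. The source of $J_x$ changes exactly at the records. At a record, the previous source must be a true parent of $x$, since otherwise $J_x$ would have two sources. In particular, all records lie in one piece.

Specify the source of $J$, in at most $n$ ways, and the position of each $v_i$, in at most $|fa(v_i)|$ ways. For each other $x$ in the given pieces with $|pa(x)|\ge2$, specify either a position other than the first or the previous source. This takes at most $2|pa(x)|$ choices.

The records in these pieces can now be traced back from the source of $J$. Each remaining vertex has one true parent, so its position is determined by whether it is a record. □

### 4.2 A Bound for All Networks

We use canonical paths (Sinclair, 1992). Restoring every true arc outside the base would send exponentially many paths through one DAG. We restore only the pieces that obstruct one good run.

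**Theorem 4.1.** *For every $G^*$, $\gamma\le n^5\kappa$.*

*Proof.* Let $\mathcal H\ne[G^*]$, and choose a base $W$ that is minimal under inclusion. For $H\in\mathcal H$ put $K=H[W]$. By (E1), $K$ is equivalent to $H_0[W]$, so it is an I-map of $G^*[W]$. Extending $K$ by the true parent sets outside $W$ gives a member of $\mathcal H$.

The second alternative of Lemma 3.2 would make $W\setminus\{y\}$ a base. So $K$ has a good run $c_0,\dots,c_t$. Its consecutive arcs are covered in the extension of $K$, so it lies in one chain component $\tau$.

*The obstructing pieces form a chain.* Call a piece of $\tau$ *obstructing* if it contains a parent in $H$ of some $c_i$. Let $Z$ be such a piece, with first vertex $v$. Define $P$ and $A$ as in Lemma 4.2, for $J=H[\tau]$. By that lemma, different pieces have disjoint sets $A$, and for $w\in A$,
$$pa_K(w)=\Pi\cup\{p\in P:\ p\text{ precedes }w\}.$$
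Thus the last vertex of $A$ has family $pa(v)$ in $K$. If $c_i\in A$ is not last and $i<t$, its successor in $A$ has parent set $fa_K(c_i)$. By the definition of a run, that successor is $c_{i+1}$.

There are therefore two cases. Either $A$ ends at some $c_j$ with $j<t$, and $pa(v)=fa_K(c_j)$. Or $A$ contains $c_t$, and $pa(v)\supseteq fa_K(c_t)$. The sets $A$ are disjoint and the families along the run increase strictly. So the first vertices of the obstructing pieces form a chain.

*The path.* Obtain $H'$ from $H$ by giving the true direction to every edge of $\tau$ that meets an obstructing piece. Within $\tau$, no arc now leaves these pieces, their vertices have the same parents as in $H_0$, and all other parent sets can only have shrunk. So $H'[\tau]$ is acyclic and perfect, and $H'\in\mathcal H$.

Go from $H$ to $H'$ by (E2). In $H'$, the vertices of the run have the same parents as in $K$. Push the run. This ends in $\mathcal B$, and no edge has been reversed twice.

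*The congestion.* Suppose that the path of $H$ passes through a given DAG. Specify $c_0$ and the number of reversals of the push made so far, in at most $n^2$ ways. These reversals can be undone, because the vertex passed last is the only one whose family is the current parent set of $c_0$. The result agrees with $H$ except on edges that meet obstructing pieces. By Lemma 4.4, the chain and the directions of those edges can be specified in at most $n\kappa$ ways. So at most $n^3\kappa$ paths pass through any DAG.

Write $g(H)$ as its value at the end of the path plus the increments along the path. There are at most $n^2$ terms, and the square of each occurs in $\mathcal E(g)$. Applying Cauchy–Schwarz and summing over $H$ gives (2) with constant $n^5\kappa$.

*The true class.* Take $W=\emptyset$. Each chain component is one piece, so it has at most $n\kappa$ perfect orientations. Any two are at most $n^2$ reversals apart, so (3) holds for the component with constant $n^3\kappa$. A Poincaré inequality such as (3) holds on a Cartesian product with the largest constant of the factors (Levin and Peres, 2017). By (E3), it holds on $[G^*]$. □

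If the true skeleton has no triangle, then $\omega(v)=|fa(v)|$. With at most $k$ parents per vertex, this gives $\kappa=O(n^{k+1})$ for fixed $k$. If the skeleton has no cycle of length three or four, a chain contains at most one vertex with several parents. Then $\kappa=O(n^4)$, whatever the degrees.

### 4.3 Networks of Bounded Degree

Let the true skeleton have maximum degree at most $\Delta$. The letter $C$ denotes constants that depend only on $\Delta$. We classify perfect orientations by their source, as He et al. (2015) do.

**Lemma 4.5.** *In a connected chordal graph, let $\Omega_u$ be the set of perfect orientations with source $u$, and let $nb(u)$ be the set of neighbors of $u$. For adjacent $u,u'$, let $\vartheta(u,u')$ be the fraction of perfect orientations of $nb(u)$ in which $u'$ is a source. Then:*

1. *$|\Omega_u|\,\vartheta(u,u')=|\Omega_{u'}|\,\vartheta(u',u)$, and $\vartheta(u,u')\ge1/|nb(u)|!$.*
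2. *Some map $\Omega_u\to\Omega_{u'}$ changes only edges within $nb(u)\cup\{u\}$.*
3. *The uniform distributions on $\Omega_u$ and $\Omega_{u'}$ have a coupling whose two orientations differ only within $nb(u)\cup nb(u')$.*

*Proof.* If $u$ is the source, then $nb(u)\cup\{u\}$ is ancestral. So the orientation of $nb(u)$ is an arbitrary perfect one, independent of the rest. Resample it subject to $u'$ being a source of it. This turns the uniform distribution on $\Omega_u$ into the uniform distribution on the subset where $u$ is the only parent of $u'$.

Reversing $u\to u'$ is a bijection from this subset onto the corresponding subset of $\Omega_{u'}$. This proves Statements 1 and 2. Resampling the orientation of $nb(u')$ afterwards proves Statement 3. □

**Theorem 4.2.** *If the true skeleton has maximum degree at most $\Delta$, then $\gamma\le Cn^6\beta$.*

*Proof.* Let $\mathcal H\ne[G^*]$ have minimal base $W$. Whether $H[W]$ has a good run in a given chain component depends only on the orientation of that component. By (E3), some component $\tau$ therefore contains a good run for every $H\in\mathcal H$. Fix it. Call $H$ *near* if no source of $H$ lies in $\tau\setminus W$.

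*Near members.* Let $Z$ be an obstructing piece, with $v$ and $P$ as before. Let $Z'$ consist of its vertices that have a true parent in $pa(v)$, so that $|Z'|\le\Delta^2$. We claim that $H$ has no arc from $Z\setminus Z'$ into $Z'$.

If $\Pi\neq\emptyset$, then $Z'=Z$. Otherwise the source $s$ of $H[P\cup Z]$ lies in $P$. Let $x\in Z'$ be adjacent to $p\in P$. If $x\to p$, then $x$ and $s$ are both parents of $p$, so $s\to x$. In either case $x$ has a parent in $P$. Hence all its parents lie in $P\cup Z'$, which proves the claim.

In the proof of Theorem 4.1, we may therefore restore only the edges within $P\cup Z'$ that meet $Z'$. The result is again acyclic and perfect. The vertices of a chain with nonempty parent sets share a true parent, so there are at most $n2^\Delta$ such chains. Each allows at most $C$ orientations of the restored edges. The same count now gives
$$\sum_{H\text{ near}}g(H)^2\le Cn^5\,\mathcal E(g).\tag{4}$$

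*The other members.* These exist only if $\Pi=\emptyset$. Let $\Omega_u$ be the set of members whose source in $\tau$ is $u$, and let $\|g\|_u$ be the root mean square of $g$ on $\Omega_u$.

For adjacent $u,u'\in\tau\setminus W$, take the coupling of Lemma 4.5 and join each coupled pair by (E2). Each pair has probability at most $1/|\Omega_u|$. Each path has length at most $C$, and each reversal is used by at most $C$ pairs. Hence
$$\|g\|_u\le\|g\|_{u'}+\big(C\,\mathcal E(g)/|\Omega_u|\big)^{1/2}.\tag{5}$$

Let $u\in\tau\setminus W$ and $x\in Z(u)$. By Lemmas 4.2 and 4.3, the set $pa(u)\cup Z(u)$ is ancestral in every member of $\Omega_x\cup\Omega_u$. Its perfect orientation can then be chosen independently of the rest. So $|\Omega_x|/|\Omega_u|$ equals the corresponding ratio in $T_u$, which is at most $\beta$.

Now let $x$ lie in a piece with first vertex $v$. Pass from $x$ to the vertex it hangs from, and continue up to $v$. Applying (5) at each step yields
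$$\sum_{\Omega_x}g^2\le2\beta\Big(\sum_{\Omega_v}g^2+Cn^2\,\mathcal E(g)\Big).\tag{6}$$

The vertex $v$ has a neighbor $p\in\tau\cap W$, and all members of $\Omega_p$ are near. The map $\Omega_v\to\Omega_p$ of Lemma 4.5 changes only a fixed set of at most $C$ edges. Therefore $\sum_{\Omega_v}g^2\le C\big(\mathcal E(g)+\sum_{\Omega_p}g^2\big)$. Summing (6) over $x$ and using (4) proves (2).

*The true class.* Take $W=\emptyset$ and treat each component separately. If $\Pi\ne\emptyset$, the component has at most $\Delta$ vertices, and (3) holds for it with constant $C$.

Otherwise let $v$ be its first vertex. Add to $G^*[\tau]$ two new nonadjacent parents of $v$. By (E1), the class of this DAG is a copy of $\Omega_v$. Its nontrivial chain components all have outside parents, so they have at most $\Delta$ vertices. Hence (3) holds on $\Omega_v$ with constant $C$. Apply (6) to $g-\mu$, where $\mu$ is the mean of $g$ on $\Omega_v$, and sum over $x$. This gives (3) with constant $Cn^3\beta$. □

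The last construction shows that both counts in Definition 4.3 are sizes of equivalence classes. Such sizes can be computed in polynomial time (Wienöbst et al., 2021), and hence so can $\beta$.

## 5 Heuristic Search

RCAR with parameter $r$ draws a number uniformly from $\{0,\dots,r\}$. It then reverses that many covered arcs in succession, each chosen uniformly.

We consider HCMC with the RCARNR neighborhood. An iteration calls RCAR, scans the NR neighborhood, and moves to the best neighbor if this raises the score. After a failed scan it makes an extra call to RCAR. The algorithm stops after more than MAXTRIALS consecutive failures.

**Theorem 5.1.** *Let the score be $\lambda$-consistent for some $\lambda>0$, and let every improving addition gain more than every improving removal. Fix $r\ge1$. From any start, HCMC with unlimited trials reaches $[G^*]$ in $O(n^5\gamma\log n)$ expected iterations. For $0<\varepsilon<1$, a limit MAXTRIALS of order $n^3\gamma\log n\log(n/\varepsilon)$ suffices for it to return a member of $[G^*]$ with probability at least $1-\varepsilon$.*

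By Section 2.4, both assumptions hold on large faithful samples.

*Proof.* Until the algorithm reaches an I-map, every iteration adds an arc. From then on, every successful iteration removes an arc and leads to another I-map. Each phase has at most $\binom n2$ successful iterations, and none is possible in $[G^*]$.

Let $\mathcal H\ne[G^*]$ be a class of I-maps. Apply Lemma 4.1 to the chain that makes each covered reversal, and leaves from each member of $\mathcal B$, with probability exactly $1/(2n^2)$. Until it reaches $\mathcal B$, its successive distinct states are those of RCAR. So RCAR reaches $\mathcal B$ after $O(n^3\gamma\log n)$ expected reversals, from any member.

The number of reversals between two scans takes each of its possible values with probability at least $(r+1)^{-2}$, independently of the walk. Thus each visit to $\mathcal B$ is scanned with at least this conditional probability. The number is also nonzero with probability at least $1/2$. The expected number of iterations spent in $\mathcal H$ is therefore $O(n^3\gamma\log n)$.

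This proves the first claim. For the second, apply Markov's inequality to $O(\log(n/\varepsilon))$ successive blocks of iterations, and take a union bound over the classes visited. □

Some condition on $G^*$ is needed, and a small class $[G^*]$ is not enough.

**Theorem 5.2.** *There are arbitrarily large DAGs $G^*$ with $|[G^*]|=1$ and the following property. For every $r$ and every $\lambda$-consistent score, there is a start from which HCMC with unlimited trials needs $e^{\Omega(\sqrt n)}$ expected iterations to reach $G^*$.*

*Proof.* Let $m\ge2$ and $W=\{a,b,z_0,\dots,z_m\}$. The vertices $a,b$ are sources, $pa(z_i)=\{a,b\}$ for $i\ge1$, and $pa(z_0)=W\setminus\{z_0\}$. For each $i=0,\dots,m$, add $m+3$ sinks with parent set $P_i=\{z_0,\dots,z_i\}$. Then $n=(m+2)(m+3)$, and no arc is covered.

Let $\mathcal H$ be the class obtained by making $W$ complete. Order $W$ as $z_0,\dots,z_m,a,b$. Independently for each $i$, we may reverse the arc from $z_i$ to at most one sink with parent set $P_i$. So $|\mathcal H|\ge(m+4)^{m+1}$.

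Suppose that $x\to x'$ is removable in $H\in\mathcal H$. Then $x,x'\in W$, and $z_0$ is a true child of both. So $fa_H(x')$ contains neither $z_0$ nor an added sink. It contains $a$, either as an endpoint or as a common true parent. It is thus an initial segment of $H[W]$ that contains $a$ but not $z_0$, and so no $P_i$ is an initial segment.

By Lemma 4.2, no added sink then has a child in $H$. Hence $H$ is determined by $H[W]$, and
$$|\mathcal B|/|\mathcal H|\le(m+3)!/(m+4)^{m+1}=e^{-m+O(\log m)}.$$

The stationary distribution of the reversal walk is proportional to the number of covered arcs, which lies between 1 and $n$. From a uniform start, the walk is therefore in $\mathcal B$ at any given scan with probability at most $n^2|\mathcal B|/|\mathcal H|$. A union bound over scans completes the proof. □

## 6 The Markov Chain Monte Carlo Method

Let $\pi(G)\propto e^{sc(G)}$ on the set of all DAGs. We use the lazy Metropolis–Hastings chain with a uniform proposal on a neighborhood $\mathcal N$, as in the MC³ algorithm of Madigan and York (1995). It moves from $G$ to $G'\in\mathcal N(G)$ with probability
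$$\frac12\min\Big\{\frac1{|\mathcal N(G)|},\ \frac{e^{sc(G')-sc(G)}}{|\mathcal N(G')|}\Big\}.$$
Its *mixing time* $t_{\rm mix}$ is the first time at which it is within $1/4$ of $\pi$ in total variation, from every start.

**Theorem 6.1.** *There is an absolute constant $c$ such that, for a $\lambda$-consistent score with $\lambda\ge c\log(n\gamma)$ and the CR neighborhood, $\pi([G^*])\ge0.9$ and*
$$t_{\rm mix}=O(n^5\gamma\log n)=O(n^{10}\kappa\log n).$$

*Proof.* Every move that does not lower the score has probability at least $q=1/(2n^2)$. Transitions within a class are symmetric. Consider first the chain in which all moves that lower the score are rejected.

By Theorem 3.1, it reaches an I-map in $O(n^3\log n)$ steps with probability at least $0.99$. It then visits at most $\binom n2$ classes before $[G^*]$. By Lemma 4.1, it spends $O(n^3\gamma\log n)$ expected steps in each. It never leaves $[G^*]$, and by (3) its spectral gap there is at least $q/\gamma$. So, for some $t=O(n^5\gamma\log n)$, its law at time $t$ is within $0.05$ of the uniform distribution on $[G^*]$, from every start.

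The original chain makes a score-lowering move by time $t$ with probability at most $tn^2e^{-\lambda}$. This is at most $0.05$ for a suitable $c$. Its law at time $t$ is thus within $0.1$ of the same uniform distribution. Averaging over a start drawn from $\pi$ shows that $\pi$ is too. Both claims follow. □

Call $G^*$ *centered* if, in each chain component with $\Pi=\emptyset$, its source is a most frequent source among the members of $[G^*]$. Every class has a centered member, so this is only a choice of representative.

**Theorem 6.2.** *Let $G^*$ be centered, with maximum degree at most $\Delta$. For all sufficiently large $\lambda$, every $\lambda$-consistent score, and the CR neighborhood,*
$$\frac{\beta}{Cn}\le t_{\rm mix}\le Cn^{11}\beta\log n .$$

*Proof.* The upper bound follows from Theorems 4.2 and 6.1. For the lower bound, choose $v$ with $\beta(v)=\beta$, and put $P=pa(v)$ and $Z=Z(v)$. If $P=\emptyset$, then $Z$ is a true chain component by Lemma 4.3. Centering gives $\beta\le n$, and there is nothing to prove. Assume $P\ne\emptyset$.

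*The trap.* Let $W$ consist of the vertices other than $v$ and its true descendants. Among the I-maps of $G^*[W]$ in which $P$ is complete and ancestral, choose $K$ with the fewest arcs. Extend $K$ by the true parent sets, and let $\mathcal H$ be the class of the result.

The set $W$ is a base, and $P\cup Z$ lies in a chain component with $\Pi=\emptyset$. Let $\mathcal S$ be the set of members with a source in $Z$. By Lemmas 4.2 and 4.3, in each $H\in\mathcal S$ the set $P\cup Z$ is ancestral and every vertex of $P$ has a parent in $Z$.

We claim that every $H\in\mathcal S$ is minimal. A removable arc $a\to b$ must have both ends in $W$. If $b\in P$, then $a\in P$. The true path $a\to v\leftarrow b$ is then active, because $b$ has a parent in $Z$. So $b\in W\setminus P$.

The only vertex outside $W$ with all its true parents in $W$ is $v$. By Lemma 4.3, the only vertices of $W$ that can have a parent outside $W$ are therefore those of $P$. Hence $a\to b$ is removable in $H[W]$. Its removal leaves $P$ complete and ancestral, contrary to the choice of $K$. This proves the claim.

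*The flow out of the trap.* For a set $X$, let $t(X)$ count the perfect orientations of $T_v$ with source in $X$. A covered reversal that leaves $\mathcal S$ ends at a member in which $P\cup Z$ is ancestral and has its source in $P$. There are $|\mathcal S|\,t(P)/t(Z)$ such members.

The degrees in $T_v$ are at most $2\Delta$, so Lemma 4.5 gives $t(P)\le C\,t(\{v\})\le C\,t(Z)$. Consequently $t(P)/t(Z)\le C/\beta$. All other moves out of $\mathcal S$ lower the score. By symmetry of the transitions within $\mathcal H$, a step from a uniform member of $\mathcal S$ leaves $\mathcal S$ with probability at most $C/\beta+n^2e^{-\lambda}$.

If $\mathcal H\ne[G^*]$, then $\pi(\mathcal S^c)\ge0.9$. If $\mathcal H=[G^*]$, the true source of the component is not in $Z$, and centering gives $\pi(\mathcal S^c)\ge0.9/n$. Testing the spectral gap with the indicator of $\mathcal S$ bounds the gap by $Cn/\beta$ for large $\lambda$. Finally, $t_{\rm mix}\ge1$ and $t_{\rm mix}\ge(1/\text{gap}-1)\log2$ (Levin and Peres, 2017). □

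A *diamond* is a complete graph on four vertices with one edge deleted.

**Corollary 6.1.** *Under the assumptions of Theorem 6.2, if the true skeleton has no induced diamond, then $t_{\rm mix}\le Cn^{12}\log n$.*

*Proof.* Let $u,u'\in Z(v)$ be adjacent, with no neighbors in $pa(v)$. Their neighborhoods in $T_v$ are disjoint unions of cliques. So $\vartheta(u,u')=\vartheta(u',u)=1/(k-1)$, where $k$ is the size of the unique maximal clique containing both. At most $\Delta+\Delta^2$ vertices lie in or next to $pa(v)$. Applying Lemma 4.5 along a path from $x$ to $v$ gives $|\Omega_x|\le C|\Omega_v|$ for every vertex $x$ of $T_v$. Hence $\beta\le Cn$. □

With diamonds, the bias can be exponential. Give $u_0$ two nonadjacent parents, and for $i=1,\dots,m$ let
$$pa(u_i)=\{u_{i-1}\},\qquad pa(s_i)=\{u_{i-1},u_i\},\qquad pa(e_i)=\{u_i,s_i\}.$$
Then $\vartheta(u_{i-1},u_i)=1/2$ and $\vartheta(u_i,u_{i-1})=1/3$, so $\beta\ge(3/2)^m$.

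We now allow non-covered reversals. Whether they are accepted depends on the distribution as well as on $G^*$.

**Theorem 6.3.** *Let the data be $N$ independent records from a Gaussian distribution faithful to $G^*$. Suppose that its covariance matrix $\Sigma$ has condition number $\xi$, and that its nonzero partial correlations are at least $\delta\in(0,1]$ in absolute value. For the BIC or BGe score and the AR neighborhood, with probability tending to one as $N\to\infty$,*
$$t_{\rm mix}=O\big(n^7\gamma\log n+n^2\xi^2\log(n\xi/\delta)\big).$$

*Proof.* Up to an additive constant, $sc(G)/N$ tends to $-\Phi_\Sigma(G)/2$. As in Theorem 6.1, we may therefore reject all non-improving additions and removals, and all reversals that increase $\Phi_\Sigma$. This function vanishes on I-maps and is at least $\delta^2$ elsewhere. By Lemma 3.1, the chain reaches an I-map in $O(n^2\xi^2\log(n\xi/\delta))$ steps with probability at least $0.99$. It then stays among I-maps.

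We claim that reversing a non-covered arc $a\to b$ of a minimal I-map never gives an I-map. Suppose that it does. Take a topological order in which $a,b$ are consecutive, with predecessor set $S$. Some $x\in S$ is a parent of exactly one of $a,b$. Call that one $u$ and the other $u'$.

Condition on $S\setminus\{x\}$. The two I-maps give $\rho_{xu'}=\rho_{xu'\cdot u}=0$, so $\rho_{xu}\rho_{uu'}=0$. Then $x$ or $u'$ is independent of the other two variables. This contradicts (1).

So the chain leaves a class only from a non-minimal member, and it never leaves $[G^*]$. Each departure is a removal with conditional probability at least $1/(2n^2)$. Lemma 4.1 still applies, and the proof of Theorem 6.1 goes through with an extra factor $O(n^2)$. □

## 7 Random Bayesian Networks

In this section, *almost surely* means with probability tending to one as $n\to\infty$.

**Theorem 7.1.** *Almost surely $\kappa\le n^{4+o(1)}$ in each of the following models.*

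1. *The vertices are $1,\dots,n$, and each arc $i\to j$ with $i<j$ is present independently with probability $p=p(n)\le1/2$.*
2. *$G^*$ is a uniformly random labeled DAG.*
3. *$G^*$ is a suitably chosen member of a uniformly random equivalence class.*

*Proof.* Put $\ell=\log n$. Let $h$ be the sum of $|pa(x)|-1$ over all vertices $x$ that hang from some vertex. Since $2j\le4^{j-1}$ for $j\ge2$, we have $\omega(v)\le|fa(v)|\,4^h$.

*Model 1.* We may assume $p>0$. Count the triples $u<x'<x$ in which $x$ hangs from $x'$ and $u\in pa(x)$. This gives
$$\mathbb E\,h\le\sum_{x'\ge2}(x'-1)\,p^2(1-p+p^2)^{x'-2}\sum_{x>x'}p(1-p)^{x-x'-1}\le\frac1{(1-p)^2}\le4 .$$
With $s=\lceil(\log\ell)^2\rceil$, it follows that $h\le s$ almost surely.

Call $x$ *light* if $px\le8\ell$. Parents of light vertices are light. Three further events hold almost surely.

- If $pa(x)\subseteq fa(x')$ for some $x'\ne x$, then $x$ is light. For a non-light $x$ and a given $x'$, the probability is at most $(1-p/2)^{x-2}=O(n^{-4})$.
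- Every light vertex has at most $\ell^2$ light neighbors, by the Chernoff bound.
- No $s$ light vertices have $s$ common parents. The expected number of such configurations is at most $(8\ell/p)^{2s}p^{s^2}\le(8\ell)^{2s}2^{2s-s^2}\to0$.

In a chain, every vertex but the last is then light. Its $j$th vertex has at least $j-1$ parents, shared by all later ones, so its length is at most $2s$.

Choose the first, second and last vertices of the chain freely. Each other vertex is light and shares a parent with the second, which leaves at most $\ell^4$ choices for it. So there are $n^{3+o(1)}$ chains at most. Each has weight at most $n(\ell^2+1)^{2s}4^{2s^2}=n^{1+o(1)}$.

*Model 2.* Split the DAG into layers by removing all sources repeatedly. The following estimate is a variant of one by Schmid and Sly (2022). The probability of the layer sizes $k_1,k_2,\dots$ is proportional to
$$\prod_i\frac{2^{-\binom{k_i}2}}{k_i!}\ \prod_{i\ge2}\big(1-2^{-k_{i-1}}\big)^{k_i}.$$
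Splitting a largest layer, of size $k\ge2$, into two nearly equal layers multiplies this weight by at least $2^{\lfloor k^2/4\rfloor-2k}$. Each resulting sequence arises in at most $n$ ways. So almost surely all layers have size $O(\sqrt\ell)$.

Condition on such layers, and let $m_x$ be the number of vertices in layers before that of $x$. The parent sets are independent. Outside the first layer, each is a uniform subset of the $m_x$ earlier vertices, conditioned to meet the preceding layer. This condition has probability at least $1/2$. Thus, for $x\ne x'$,
$$\Pr\big[pa(x)\subseteq fa(x')\big]\le4\,(3/4)^{m_x-1}.$$

Let $V_1=\{x:m_x\le12\ell\}$ and $V_2=\{x:m_x\le12\log\ell\}$. Their sizes are $O(\ell)$ and $O(\sqrt\ell)$. By two union bounds, almost surely such an inclusion forces $x\in V_1$, and forces $x\in V_2$ if $x'\in V_1$.

Hence all hanging vertices lie in $V_2$, and $h=O(\sqrt\ell\log\ell)$. In a chain, all vertices but the last lie in $V_1$, and all but the last two lie in $V_2$. Its length is therefore $O(\log\ell)$. It follows that
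$$\kappa\le n^2\big(\ell\,4^h\big)^{O(\log\ell)}=n^{2+o(1)}.$$

*Model 3.* The ratio of the number of classes to the number of DAGs tends to a positive constant (Schmid and Sly, 2022, Theorem 1.3). The exceptional DAGs of Model 2 therefore meet a vanishing fraction of the classes. □

Theorems 4.1, 5.1, 6.1 and 7.1 together give the result announced in the title.

**Corollary 7.1.** *In each of the three models, $G^*$ almost surely has the following property. Take any distribution faithful to $G^*$ and any score as in Section 2.4. With probability tending to one as the sample size grows:*

1. *HCMC with any fixed $r\ge1$ and unlimited trials reaches $[G^*]$ from every start in at most $n^{14+o(1)}$ expected iterations.*
2. *Structure MCMC with the CR neighborhood has mixing time at most $n^{14+o(1)}$.*

## 8 Conclusion

On large faithful samples, random covered reversals can replace a scan of the inclusion boundary at polynomial cost, for almost every true network. The reason is not the size of the true class, as Theorem 5.2 shows. The search has only to leave the classes that it visits, and the obstacles to leaving can be read from the true DAG: long chains of nested parent sets, and tails with many triangles. Both are rare in random networks. At bounded degree, the bias of the tails alone decides whether the sampler mixes in polynomial time.

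Two problems remain open.

- Extend Theorem 6.3, which allows non-covered reversals, to categorical data.
- Find conditions under which these bounds hold with polynomially many records.
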